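\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fd}{\mathfrak{d}}

\begin{document}

\title{Exact Distribution of $n\times m$ Gram Matrices with a Variance Profile, and When It Is Elementary}
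\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bW=\bH\bH^\dagger$, where $\bH$ is an $n\times m$ complex Gaussian matrix, $n\le m$, whose entries are independent and centered, with arbitrary positive variances. Auguin, Morales-Jimenez and McKay found an elementary formula for the density of $\bW$ when $n=m=2$. For all $n\le m$, we express this density as an $(m-1)$-fold integral of an explicit series, and the joint eigenvalue density as an explicit mixture of determinantal densities. For $n=2$, $m\ge3$ and a profile in general position, we reduce the density of $\bW$ to a finite sum of incomplete Bessel functions. We also prove, for all $n\le m$, that the density of $\bW$ is an elementary function if and only if the columns of the matrix of reciprocal variances lie on a line. As an application, we obtain the leading term of the high-SNR outage probability of a two-user zero-forcing receiver with $m\ge2$ distributed antennas.
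\end{abstract}

\begin{IEEEkeywords}
Random matrix theory, variance profile, Wishart distribution, elementary functions, distributed antennas.
\end{IEEEkeywords}

\section{Introduction}

We study the law of $\bW=\bH\bH^\dagger$, where $\bH$ is $n\times m$, $n\le m$, and has independent entries
\begin{equation}\label{eq:model}
\bH_{ij}\sim\mathcal{CN}(0,\phi_{ij}),\qquad \phi_{ij}>0 .
\end{equation}
No relation among the variances is assumed.

Exact results on this law are scarce. The closest is that of Auguin, Morales-Jimenez and McKay \cite{AMM}, who treat $n=m=2$ by parametrizing the unitary group. In the notation $\bW=\bigl(\begin{smallmatrix}w_1&w_3\\ w_3^\star&w_2\end{smallmatrix}\bigr)$, their main theorem gives the probability density function (PDF)
\begin{equation}\label{eq:amm}
p(\bW)=\frac{e^{-\frac12\sum_{i,j}w_i/\phi_{ij}}}{\pi\prod_{i,j}\phi_{ij}}\,
\frac{\sinh(\sqrt D/2)}{\sqrt D/2},\qquad
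D=(w_1\epsilon_1-w_2\epsilon_2)^2+4|w_3|^2\epsilon_1\epsilon_2,
\end{equation}
where $\epsilon_i=1/\phi_{i1}-1/\phi_{i2}$. In larger dimensions, classical tools cover the Kronecker profiles $\phi_{ij}=\sigma_i\pi_j$ and the profiles with additive reciprocals studied in \cite{BP}. Kumar \cite{Kumar} expressed the density of a sum of two complex Wishart matrices through a hypergeometric function of matrix argument, and asked about sums with more terms. The matrix $\bW$ is such a sum, with $m$ terms of rank one. For sums of real Wishart matrices there are series in invariant polynomials \cite{CD} and, for nonsingular summands, matrix Dirichlet integrals (see \cite{BGORS}). A related integral over the unitary group appears in \cite{Wang}, where it is noted that no closed form is known for generic sources of rank two or more.

In wireless communications, \eqref{eq:model} describes Rayleigh fading between antennas at different locations. Large-dimensional approximations are well developed \cite{HLN}. For two users and any number of receive antennas, Basnayaka, Smith and Martin computed the ergodic capacity \cite{BSM1} and the distribution of the output signal-to-noise ratio (SNR) of one user \cite{BSM2}. These are scalar statistics of $\bW$, whereas our subject is its joint law.

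We extend \eqref{eq:amm} in three ways. First, we give the PDF of $\bW$ and that of its eigenvalues for every $n\le m$ and every positive profile (Theorems~\ref{th:W} and~\ref{th:eig}). Second, for $n=2$ and a profile in general position, we obtain a finite closed form for every $m\ge3$, which involves a single special function (Theorem~\ref{th:two}). Third, we determine in every dimension the profiles for which the PDF of $\bW$ is elementary. They are exactly those whose reciprocal columns lie on a line (Theorem~\ref{th:elem}). Two points always lie on a line, which explains the simplicity of \eqref{eq:amm}. For $n\ge3$ and a general profile, our formulas remain integrals or infinite series, and we do not claim a finite closed form.

\section{Main results}

Throughout, we write
\[
\psi_{ij}=1/\phi_{ij},\qquad \bPsi_j=\diag(\psi_{1j},\dots,\psi_{nj}),\qquad K=\prod_{i,j}\psi_{ij},
\]
and, for integers $s\ge n$,
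\[
R_s(\bW)=\frac{(\det\bW)^{s-n}}{\Gamma_n(s)},\qquad \Gamma_n(s)=\pi^{n(n-1)/2}\prod_{i=1}^n(s-i)!\,.
\]
Matrix densities are taken with respect to $\prod_i dw_{ii}\prod_{i<k}d\Re w_{ik}\,d\Im w_{ik}$. In derivatives, the $n^2$ entries $w_{ik}$ are treated as independent variables. Haar measures have mass one, and $\|\cdot\|$ is the spectral norm.

Let $\E_t$ be the average over the uniform probability measure on the simplex $\{t_j\ge0,\ t_1+\dots+t_m=1\}$. For $I\subseteq\{1,\dots,n\}$ put
\[
\bar\psi_i=\sum_jt_j\psi_{ij},\qquad
\kappa_I=\sum_jt_j\prod_{i\in I}(\psi_{ij}-\bar\psi_i),\qquad
\mathcal D_t=\sum_{|I|\ge2}\kappa_I\det\Bigl(\frac{\partial}{\partial w_{ik}}\Bigr)_{i,k\notin I},
\]
where an empty determinant equals $1$.

\begin{theorem}\label{th:W}
For every $n\le m$ and every positive profile, the PDF of $\bW\succ\mathbf 0$ is
\begin{equation}\label{eq:main}
p(\bW)=K\,\E_t\Bigl[e^{-\sum_i\bar\psi_iw_{ii}}\sum_{N=0}^\infty\binom{m+N-1}{N}(-\mathcal D_t)^NR_{m+N}(\bW)\Bigr].
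\end{equation}
The series converges absolutely, uniformly in $t$ and locally uniformly in $\bW$. Equivalently, for any $r>\|\bW\|\max_{i,j}\psi_{ij}$,
\begin{equation}\label{eq:contour}
p(\bW)=\frac{K(\det\bW)^{m-n}}{\Gamma_n(n)}\int_{U(n)}\frac{e^{r\tr\bU}\det(r\bU)^n}{\prod_{j=1}^m\det(r\bU+\bW\bPsi_j)}\,d\bU .
\end{equation}
Moreover, $p$ extends to an entire function of the $n^2$ entries of $\bW$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:W}. The $m$ determinants in the Laplace transform of $\bW$ are merged by Feynman's formula. The result is then inverted term by term around its mean.
\end{proof}

The operator $\mathcal D_t$ has order at most $n-2$. For $n=2$ it is a scalar. For $n=3$ it equals $\kappa_{123}+\kappa_{23}\partial_{w_{11}}+\kappa_{13}\partial_{w_{22}}+\kappa_{12}\partial_{w_{33}}$, and the $3\times3$ density is a double integral.

To describe the eigenvalues, fix $c\ge\max\psi_{ij}$ and set $q_{ij}=1-\psi_{ij}/c\in[0,1)$. For a partition $\mu$ of $N=|\mu|$ with at most $n$ parts, let $\chi_\mu$ be the irreducible character of $S_N$, let $\ell_k=\mu_k+m-k$ for $1\le k\le n$, and define
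\begin{equation}\label{eq:weights}
\varpi_\mu=\prod_{i,j}(1-q_{ij})\,\frac{\chi_\mu(1)}{(N!)^2}\sum_{\sigma,\tau\in S_N}\chi_\mu(\sigma\tau)
\sum_{\mathsf i\circ\sigma=\mathsf i,\ \mathsf j\circ\tau=\mathsf j}\ \prod_{l=1}^Nq_{\mathsf i(l)\mathsf j(l)} .
\end{equation}
Here $\mathsf i$ and $\mathsf j$ range over the maps from $\{1,\dots,N\}$ to $\{1,\dots,n\}$ and to $\{1,\dots,m\}$, respectively. Write $\Delta(x)=\prod_{i<k}(x_i-x_k)$.

\begin{theorem}\label{th:eig}
For every $n\le m$ and every positive profile, the numbers $\varpi_\mu$ are nonnegative and sum to one. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $\bW$ have joint PDF
\begin{equation}\label{eq:eig}
p(\lambda)=\sum_\mu\varpi_\mu\,\frac{c^n\Delta(c\lambda)}{\Delta(\ell)}
\det\Bigl(\frac{(c\lambda_i)^{\ell_k}e^{-c\lambda_i}}{\ell_k!}\Bigr)_{i,k=1}^n ,
\end{equation}
and the factor multiplying each $\varpi_\mu$ is itself a PDF. Discarding the terms with $|\mu|>N$ gives an $L^1$ error of exactly $\mathbb P(\sum_{i,j}G_{ij}>N)$, where the $G_{ij}$ are independent and $\mathbb P(G_{ij}=k)=(1-q_{ij})q_{ij}^k$ for $k\ge0$. For every interval $J\subseteq[0,\infty)$,
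\begin{equation}\label{eq:gap}
\mathbb P(\lambda_1,\dots,\lambda_n\in J)=\sum_\mu\frac{\varpi_\mu}{\Delta(\ell)}
\det\Bigl(\int_{cJ}\frac{x^{\ell_k+n-i}e^{-x}}{\ell_k!}\,dx\Bigr)_{i,k=1}^n .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:eig}.
\end{proof}

\begin{remark}[Extreme eigenvalues and tall matrices]
Taking $J=[0,x]$ or $J=(x,\infty)$ in \eqref{eq:gap} gives the distribution of the largest or the smallest eigenvalue. If $n>m$, all our results apply to $\bH^\dagger\bH$ with the transposed profile.
\end{remark}

\subsection{Two rows}

Let $n=2$. Write $a_j=\psi_{1j}$, $b_j=\psi_{2j}$, $a_{jk}=a_j-a_k$ and $b_{jk}=b_j-b_k$. Summing the series in \eqref{eq:main} gives the following.

\begin{corollary}\label{cor:two}
For $n=2$, every $m\ge2$ and every positive profile,
\begin{equation}\label{eq:bessel}
p(\bW)=\frac{K(\det\bW)^{m-2}}{\pi(m-1)!\,(m-2)!}\,
\E_t\Bigl[e^{-\bar\psi_1w_1-\bar\psi_2w_2}\,{}_0F_1\bigl(;m-1;-\kappa_{12}\det\bW\bigr)\Bigr].
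\end{equation}
\end{corollary}

For $m=2$ this is \eqref{eq:amm} in integral form. For $m\ge3$ the integral can be evaluated in terms of the entire function
\begin{equation}\label{eq:E}
\cE(x,y)=\sum_{\substack{p,q\ge0\\ p\ne q}}\frac{(-x)^p(-y)^q}{p!\,q!\,(p-q)} .
\end{equation}
Directly from the series,
\begin{equation}\label{eq:Eprop}
\cE(y,x)=-\cE(x,y),\qquad (x\partial_x-y\partial_y)\cE=e^{-x-y}-I_0(2\sqrt{xy}),
\end{equation}
and $\cE(x,0)=-\Ein(x)$, where $\Ein(x)=\int_0^x(1-e^{-z})\,dz/z$. Hence, for $x,y>0$,
\[
\cE(x,y)=\int_{\sqrt{xy}}^xe^{-z-xy/z}\frac{dz}{z}-\frac12I_0(2\sqrt{xy})\log\frac xy .
\]
Thus $\cE$ is the incomplete Bessel function of order zero \cite{Harris}, normalized so as to be entire.

Let $T=\{j_1,j_2,j_3\}$ be three columns whose points $(a_j,b_j)$ are not collinear. Let $\sum_{\rm cyc}$ be the sum over the cyclic shifts $(i,j,k)$ of $(j_1,j_2,j_3)$, and put $\delta=\sum_{\rm cyc}a_ib_{jk}\ne0$. There are unique numbers $\alpha,\beta,\gamma$ such that
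\begin{equation}\label{eq:hyp}
(a_j-\alpha)(b_j-\beta)=\gamma\qquad(j\in T),
\end{equation}
because this system is linear in $(\alpha,\beta,\gamma-\alpha\beta)$. Subtracting two of these equations shows that there is a unique $\theta_{jk}$ with
\begin{equation}\label{eq:theta}
a_j+a_k-2\alpha=\theta_{jk}a_{jk},\qquad b_j+b_k-2\beta=-\theta_{jk}b_{jk}.
\end{equation}
Define
\[
D_{jk}=(w_1a_{jk}-w_2b_{jk})^2+4|w_3|^2a_{jk}b_{jk},\qquad
\zeta_{jk}^\pm=\tfrac12\bigl(w_1a_{jk}-w_2b_{jk}\pm\sqrt{D_{jk}}\bigr),
\]
and, for $l\notin T$, $d_{T,l}=(a_l-\alpha)(b_l-\beta)-\gamma$.

We say that the profile is \emph{in general position} if no three of the points $(a_j,b_j)$ are collinear and every $d_{T,l}$ is nonzero. This excludes only a proper algebraic subset of profiles. For $m=3$ it just means that the three points are not collinear.

\begin{theorem}\label{th:two}
Let $n=2$ and $m\ge3$, and let the profile be in general position. Then, for $\bW\succeq\mathbf 0$,
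\begin{equation}\label{eq:sum}
p(\bW)=K\sum_{|T|=3}\frac{f_T(\bW)}{\prod_{l\notin T}d_{T,l}},
\end{equation}
where, with $\alpha,\beta,\delta,\theta_{jk}$ those of the triple $T$,
\begin{equation}\label{eq:triple}
f_T(\bW)=\frac{e^{-\alpha w_1-\beta w_2}}{\pi\delta}\sum_{\rm cyc}\sum_{\pm}
\cE\Bigl(\frac{\theta_{jk}+1}{2}\,\zeta_{jk}^\pm,\ \frac{\theta_{jk}-1}{2}\,\zeta_{jk}^\mp\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:two}. Partial fractions reduce $m$ columns to three. The three-column density solves a first-order differential equation whose source terms are given by \eqref{eq:amm}.
\end{proof}

By \eqref{eq:bessel}, $p$ is continuous in the profile. The densities of the excluded profiles are therefore limits of \eqref{eq:sum}.

\begin{remark}[Diagonal matrices]\label{rem:diag}
If $w_3=0$, one of $\zeta_{jk}^\pm$ vanishes. With $\xi_{jk}=w_1(a_j-\alpha)+w_2(b_k-\beta)$, formula \eqref{eq:triple} becomes
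\begin{equation}\label{eq:diag}
f_T(\bW)=\frac{e^{-\alpha w_1-\beta w_2}}{\pi\delta}\sum_{\rm cyc}\bigl[\Ein(\xi_{kj})-\Ein(\xi_{jk})\bigr].
\end{equation}
For example, the $2\times3$ profile with points $(2,1),(1,2),(1,1)$ has
\[
p(\diag(w_1,w_2))=\tfrac4\pi e^{-w_1-w_2}\bigl[\Ein(w_1)+\Ein(w_2)-\Ein(w_1+w_2)\bigr].
\]
\end{remark}

\subsection{Kronecker models and elementary densities}

Call a profile \emph{collinear} if the $m$ columns of $(\psi_{ij})$ lie on an affine line of $\mathbb R^n$, that is,
\begin{equation}\label{eq:col}
\psi_{ij}=u_i+v_iy_j
\end{equation}
for some real $u_i,v_i,y_j$. This class contains the Kronecker profiles ($u=0$), the profiles of \cite{BP} ($v_i=1$), and every profile with at most two distinct columns.

We use Liouville's notion of an elementary function. An analytic function of several complex variables is \emph{elementary} if, on some ball, it lies in a field of meromorphic functions obtained from the rational functions by finitely many adjunctions. Each adjoined function must be algebraic over the preceding field, or an exponential or a logarithm of one of its elements. All complex constants are allowed. The definition covers any finite formula built from the entries of $\bW$, the eigenvalues of matrices formed from them, exponentials, logarithms, and trigonometric or hyperbolic functions.

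\begin{theorem}\label{th:elem}
Let $n\le m$ and fix a positive profile. The PDF $p(\bW)$ is an elementary function of the entries of $\bW$ if and only if the profile is collinear.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:elem}. Sufficiency is a known consequence of the Harish-Chandra--Itzykson--Zuber formula. For necessity, we recover \eqref{eq:diag} from $p$ by differentiation and restriction, and show that this would make a nontrivial sum of exponential integrals elementary.
\end{proof}

Theorem~\ref{th:elem} has no genericity assumption. In particular, for $n\ge2$ and $m\ge3$, an elementary formula like \eqref{eq:amm} exists only on a null set of profiles, and Theorem~\ref{th:two} cannot be stated with elementary functions alone. The theorem concerns the matrix density and makes no assertion about the eigenvalue density.

\section{Outage performance of two users with $m$ distributed antennas}

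Two single-antenna users transmit to a zero-forcing receiver with $m\ge2$ antennas. The channel matrix is $\bH^\dagger$, with $\bH$ as in \eqref{eq:model} and $n=2$, and the receiver knows it. At transmit SNR $\rho$ per user, user $i$ has output SNR $\rho/[\bW^{-1}]_{ii}$. The probability that at least one user cannot sustain the rate $R$ is therefore
\[
P_{\rm out}=\mathbb P\Bigl(\frac{\det\bW}{\max(w_1,w_2)}\le x\Bigr),\qquad x=\frac{2^R-1}{\rho}.
\]
In \cite{AMM}, where $m=2$, this is bounded above by $\mathbb P(\lambda_2\le x)$. Corollary~\ref{cor:two} gives the leading term of $P_{\rm out}$ itself.

\begin{corollary}\label{cor:out}
Let $n=2$ and $m\ge2$, fix a positive profile, and put $\omega_j(u)=ua_j+(1-u)b_j$. As $x\to0$, $P_{\rm out}=Ax^{m-1}+o(x^{m-1})$, where
\begin{equation}\label{eq:A}
A=\frac{K}{(m-1)!}\int_0^1\max(u,1-u)^{m-1}\,\frac{\sum_j1/\omega_j(u)}{\prod_j\omega_j(u)}\,du .
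\end{equation}
The same expansion holds for $\mathbb P(\lambda_2\le x)$, with the factor $\max(u,1-u)^{m-1}$ removed from \eqref{eq:A}.
\end{corollary}

\begin{proof}
See Appendix~\ref{ap:out}.
\end{proof}

At a small outage level $\epsilon$, the outage rate is thus $\log_2\bigl(1+\rho(1+o(1))(\epsilon/A)^{1/(m-1)}\bigr)$. For equal variances, the eigenvalue bound overstates $P_{\rm out}$ asymptotically by the factor $m/(2-2^{1-m})$. This is $4/3$ for two antennas and grows linearly with $m$.

\appendix

\subsection{Proof of Theorem~\ref{th:W}}\label{ap:W}

Put $L_j(\bS)=\det(\bS+\bPsi_j)$. The columns of $\bH$ are independent, so
\begin{equation}\label{eq:LT}
\E\,e^{-\tr\bS\bW}=K\prod_{j=1}^mL_j(\bS)^{-1},\qquad\bS\succeq\mathbf 0 .
\end{equation}
The polar decomposition $\bH=\bW^{1/2}\bQ$ has Jacobian $\pi^{-nm}d\bH=R_m(\bW)\,d\bW\,d\bQ$, where $\bQ$ is distributed as the first $n$ rows of a Haar matrix in $U(m)$. Hence
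\begin{equation}\label{eq:stiefel}
p=KR_mF,\qquad F(\bW)=\E_{\bQ}\exp\Bigl(-\sum_{i,j}\psi_{ij}\bigl|(\bW^{1/2}\bQ)_{ij}\bigr|^2\Bigr).
\end{equation}
The function $F$ is continuous in $\bW\succeq\mathbf 0$ and in the profile, and $0<F(\bW)\le e^{-(\min\psi_{ij})\tr\bW}$.

We invert \eqref{eq:LT} with the following form of the classical Laplace calculus on the cone of positive matrices \cite{Garding,FK}. Put $[s]_\mu=\prod_{i=1}^n(s-i+1)_{\mu_i}$, where $(\cdot)_k$ is the rising factorial. Let $s_\mu$ be the Schur function, so that $s_\mu(\bI_n)=\chi_\mu(1)[n]_\mu/|\mu|!$.

\begin{lemma}\label{lem:B}
Let $h$ be holomorphic near the ball $\{\bZ\in\C^{n\times n}:\|\bZ\|\le\varrho\}$, and let $|h|\le M$ on that ball. For $r>0$ with $r\ge\|\bW\|/\varrho$, set
\[
\cB h(\bW)=\frac{\Gamma_n(m)}{\Gamma_n(n)}\int_{U(n)}e^{r\tr\bU}\det(r\bU)^{n-m}\,h\bigl((r\bU)^{-1}\bW\bigr)\,d\bU .
\]
Then $\cB h$ is independent of $r$, it is entire, and $|\cB h(\bW)|\le C_{n,m}Me^{n\|\bW\|/\varrho}$. For $\bS\succ(n/\varrho)\bI$,
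\begin{equation}\label{eq:BLT}
\int_{\bW\succ\mathbf 0}e^{-\tr\bS\bW}R_m(\bW)\,\cB h(\bW)\,d\bW=(\det\bS)^{-m}h(\bS^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
The integral defining $\cB h$ is holomorphic in complex $r$. It is unchanged by $r\mapsto e^{\mathrm i\vartheta}r$, by invariance of Haar measure, so it is constant in $r$. Taking $r$ large shows that $\cB h$ is entire. Taking $r=\max(1,\|\bW\|/\varrho)$ gives the bound.

The homogeneous expansion of $h$ converges uniformly on the ball. By the bound, it suffices to prove \eqref{eq:BLT} for polynomials. These are spanned by the matrix coefficients of the irreducible polynomial representations of $GL_n(\C)$. Let $h$ be a matrix coefficient of the representation of highest weight $\mu$. The gamma integral \cite[Lemma XI.2.3]{FK} states that
\begin{equation}\label{eq:gamma}
\int_{\bW\succ\mathbf 0}e^{-\tr\bS\bW}R_m(\bW)h(\bW)\,d\bW=[m]_\mu(\det\bS)^{-m}h(\bS^{-1}).
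\end{equation}
On the other hand, $e^{\tr\bU}=\sum_\nu s_\nu(\bI_n)s_\nu(\bU)/[n]_\nu$. In the integral for $\cB h$ with $r=1$, Schur orthogonality retains only the partition $\nu_i=\mu_i+m-n$. Therefore
\[
\cB h=\frac{\Gamma_n(m)}{\Gamma_n(n)\,[n]_\nu}\,h=\frac{h}{[m]_\mu},
\]
and \eqref{eq:gamma} gives \eqref{eq:BLT}.
\end{proof}

Apply the lemma to $h(\bZ)=\prod_j\det(\bI+\bZ\bPsi_j)^{-1}$, with any $\varrho<1/\max\psi_{ij}$. By \eqref{eq:LT} and uniqueness of Laplace transforms, $F=\cB h$ on the cone. This proves \eqref{eq:contour}, and shows that $F$ and $p$ extend to entire functions.

For \eqref{eq:main} we use Feynman's formula
\begin{equation}\label{eq:feyn}
\prod_{j=1}^mz_j^{-1}=\E_t\Bigl(\sum_jt_jz_j\Bigr)^{-m},\qquad z_j>0 .
\end{equation}
Put $\bar\bPsi=\sum_jt_j\bPsi_j$ and $\bS_t=\bS+\bar\bPsi$. Expand $\det\bigl(\bI+\bS_t^{-1}(\bPsi_j-\bar\bPsi)\bigr)$ in principal minors and average over $j$ with weights $t_j$. The minors of order one drop out, leaving
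\[
\sum_jt_jL_j(\bS)=\det\bS_t\,\bigl(1+g_t(\bS_t^{-1})\bigr),\qquad g_t(\bZ)=\sum_{|I|\ge2}\kappa_I\det\bZ_{I,I}.
\]
Choose $\varrho$ so that $|g_t|\le1/2$ on $\|\bZ\|\le\varrho$ for all $t$. By \eqref{eq:LT}, \eqref{eq:feyn} and Lemma~\ref{lem:B},
\[
p=KR_m\,\E_t\Bigl[e^{-\tr\bar\bPsi\bW}\,\cB\bigl((1+g_t)^{-m}\bigr)\Bigr]
=KR_m\,\E_t\Bigl[e^{-\tr\bar\bPsi\bW}\sum_{N\ge0}\binom{m+N-1}{N}(-1)^N\cB(g_t^N)\Bigr].
\]
The bound $|\cB(g_t^N)|\le C_{n,m}2^{-N}e^{n\|\bW\|/\varrho}$ justifies the expansion and gives the stated convergence.

It remains to identify the terms. By Jacobi's identity for the minors of an inverse,
\[
\det\bS\cdot g_t(\bS^{-1})=\sum_{|I|\ge2}\kappa_I\det\bS_{I^c,I^c},
\]
which is the Laplace symbol of $\mathcal D_t$. So the distribution $\mathcal D_t^N(R_{m+N}\mathbf 1_{\bW\succ\mathbf 0})$ has Laplace transform $(\det\bS)^{-m}g_t(\bS^{-1})^N$. By \eqref{eq:BLT}, so does the function $R_m\cB(g_t^N)\mathbf 1_{\bW\succ\mathbf 0}$. Thus $R_m\cB(g_t^N)=\mathcal D_t^NR_{m+N}$ in the open cone, which proves \eqref{eq:main}.

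For $n=2$ we have $\mathcal D_t=\kappa_{12}$ and
\[
\binom{m+N-1}{N}R_{m+N}(\bW)=R_m(\bW)\,\frac{(\det\bW)^N}{N!\,(m-1)_N},
\]
which gives Corollary~\ref{cor:two}.

\subsection{Proof of Theorem~\ref{th:eig}}\label{ap:eig}

We combine Ruben's mixture idea for scalar quadratic forms \cite{Ruben} with two integrals of James \cite{James}. Rescale so that $c=1$. Let $\bX$ have independent entries $\mathcal{CN}(0,q_{ij})$. The likelihood ratio of $\bH$ with respect to a matrix of independent $\mathcal{CN}(0,1)$ entries is
\[
\prod_{i,j}(1-q_{ij})\,e^{\sum q_{ij}|\bH_{ij}|^2}=\prod_{i,j}(1-q_{ij})\,\E_{\bX}\,e^{2\Re\tr\bX^\dagger\bH}.
\]
The likelihood ratio of the eigenvalues is the average of this expression over $\bH\mapsto\bU\bH\bV$, with $\bU$ and $\bV$ Haar distributed. James's integrals are
\[
\int_{U(m)}e^{2\Re\tr\mathbf A\bV}d\bV=\sum_\mu\frac{\chi_\mu(1)}{|\mu|!}\,\frac{s_\mu(\mathbf A\mathbf A^\dagger)}{[m]_\mu},\qquad
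\int_{U(n)}s_\mu(\mathbf A\bU\mathbf B\bU^\dagger)\,d\bU=\frac{s_\mu(\mathbf A)s_\mu(\mathbf B)}{s_\mu(\bI_n)} .
\]
In the first we take $\mathbf A=\bX^\dagger\bU\bH$, so only partitions with at most $n$ parts contribute. The average therefore equals
\[
\prod_{i,j}(1-q_{ij})\sum_\mu\frac{\E s_\mu(\bX\bX^\dagger)}{[n]_\mu[m]_\mu}\,s_\mu(\lambda).
\]
All terms are nonnegative, which justifies the interchanges.

The reference eigenvalue density is proportional to $\Delta(\lambda)^2\prod_i\lambda_i^{m-n}e^{-\lambda_i}$. By \eqref{eq:gamma}, the mean of $s_\mu(\lambda)$ under it is $[m]_\mu s_\mu(\bI_n)$. Hence $p(\lambda)$ is a mixture of PDFs proportional to $\Delta(\lambda)\det(\lambda_i^{\ell_k}e^{-\lambda_i})$, with weights
\begin{equation}\label{eq:w2}
\prod_{i,j}(1-q_{ij})\,\frac{\chi_\mu(1)}{|\mu|!}\,\E s_\mu(\bX\bX^\dagger)\ \ge\ 0 .
\end{equation}
Andr\'eief's identity gives the normalizing constant $\det\bigl((\ell_k+n-i)!\bigr)=\Delta(\ell)\prod_k\ell_k!$, and it also gives \eqref{eq:gap}.

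Next, write $s_\mu=\frac1{N!}\sum_{\varsigma\in S_N}\chi_\mu(\varsigma)\,\mathsf p_\varsigma$, where
\[
\mathsf p_\varsigma(\bX\bX^\dagger)=\sum_{\mathsf i,\mathsf j}\prod_l\bX_{\mathsf i(l)\mathsf j(l)}\overline{\bX_{\mathsf i(\varsigma l)\mathsf j(l)}} .
\]
In Wick's formula, the pairing indexed by $\tau$ imposes $\mathsf j\circ\tau=\mathsf j$ and $\mathsf i\circ\varsigma\tau^{-1}=\mathsf i$. Setting $\sigma=\varsigma\tau^{-1}$ turns \eqref{eq:w2} into \eqref{eq:weights}.

Finally, for $0\le z\le1$,
\[
\sum_\mu\varpi_\mu z^{|\mu|}=\prod_{i,j}(1-q_{ij})\,\E e^{z\tr\bX\bX^\dagger}=\prod_{i,j}\frac{1-q_{ij}}{1-zq_{ij}} .
\]
So $|\mu|$ has the law of $\sum G_{ij}$. This gives the total mass and the truncation error.

\subsection{Proof of Theorem~\ref{th:two}}\label{ap:two}

For a set $J$ of at least two columns, let $f_J$ be the PDF of the Gram matrix of those columns, divided by $\prod_{j\in J}a_jb_j$. On the cone, $f_J$ is the restriction of an entire function, and its Laplace transform is $\prod_{j\in J}L_j^{-1}$. If $s_1,s_2$ are the diagonal entries of $\bS$ and $z=\det\bS$, then
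\begin{equation}\label{eq:Laff}
L_j=z+b_js_1+a_js_2+a_jb_j .
\end{equation}

\emph{Reduction to three columns.} Regard the $L_j$ as affine functions of $(z,s_1,s_2)$. At the point $v_T=(\alpha\beta-\gamma,-\alpha,-\beta)$ we have $L_j=0$ for $j\in T$, and $L_l=d_{T,l}\ne0$ for $l\notin T$. The polynomial $\Pi_T=\prod_{l\notin T}L_l$ is thus nonzero at $v_T$ and zero at every other $v_{T'}$.

There are $\binom m3$ of these polynomials, which is the dimension of the space of polynomials of degree at most $m-3$ in three variables. They therefore form a Lagrange basis of that space (this is Chung--Yao interpolation \cite{CY}). In particular, $1=\sum_T\Pi_T/\Pi_T(v_T)$. Dividing by $\prod_jL_j$ and inverting the Laplace transform gives \eqref{eq:sum}, with $f_T$ as just defined.

\emph{The differential equation.} We now prove \eqref{eq:triple} for an arbitrary non-collinear triple $T$. Both sides are continuous in $\bW\succeq\mathbf 0$ and in the triple. We may therefore assume that $w_3\ne0$ and that all $a_{jk}$ and $b_{jk}$ are nonzero.

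We have $\sum_{\rm cyc}a_{jk}=\sum_{\rm cyc}a_ia_{jk}=0$ and $\sum_{\rm cyc}b_ia_{jk}=-\delta$. By \eqref{eq:hyp}, $a_ib_i=\beta a_i+\alpha b_i+\gamma-\alpha\beta$. So \eqref{eq:Laff} gives
\[
\sum_{\rm cyc}a_{jk}L_i=-\delta(s_1+\alpha).
\]
Divide by $\prod_{j\in T}L_j$ and invert. In the open cone this yields
\begin{equation}\label{eq:ode}
\partial_{w_1}\bigl(\pi\delta\,e^{\alpha w_1+\beta w_2}f_T\bigr)=-\pi e^{\alpha w_1+\beta w_2}\sum_{\rm cyc}a_{jk}f_{\{j,k\}} .
\end{equation}

Fix a pair $(j,k)$, and drop its indices from $\theta$, $\zeta^\pm$ and $D$. We have $D>0$ for $\bW\succ\mathbf 0$. This is clear if $a_{jk}b_{jk}>0$, and otherwise it follows from
\[
D=(w_1a_{jk}+w_2b_{jk})^2-4a_{jk}b_{jk}\det\bW .
\]
Put $X_\pm=\frac12(\theta+1)\zeta^\pm$ and $Y_\pm=\frac12(\theta-1)\zeta^\mp$. By \eqref{eq:theta},
\[
X_\pm+Y_\pm=\tfrac12w_1(a_j+a_k-2\alpha)+\tfrac12w_2(b_j+b_k-2\beta)\pm\tfrac12\sqrt D .
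\]
Thus \eqref{eq:amm} can be written as
\begin{equation}\label{eq:pair}
\pi e^{\alpha w_1+\beta w_2}f_{\{j,k\}}=\frac{e^{-X_--Y_-}-e^{-X_+-Y_+}}{\sqrt D}.
\end{equation}

The numbers $\zeta^\pm$ are the roots of $\zeta^2-(w_1a_{jk}-w_2b_{jk})\zeta-|w_3|^2a_{jk}b_{jk}$. Hence $\partial_{w_1}\zeta^\pm=\pm a_{jk}\zeta^\pm/\sqrt D$, and \eqref{eq:Eprop} gives
\[
\partial_{w_1}\cE(X_\pm,Y_\pm)=\pm\frac{a_{jk}}{\sqrt D}\Bigl(e^{-X_\pm-Y_\pm}-I_0\bigl(2\sqrt{X_\pm Y_\pm}\bigr)\Bigr).
\]
Since $X_+Y_+=X_-Y_-$, the Bessel terms cancel in the sum over both signs. By \eqref{eq:pair}, the double sum $\Sigma$ in \eqref{eq:triple} therefore has $w_1$-derivative equal to the right-hand side of \eqref{eq:ode}.

\emph{The boundary value.} It remains to compare $\Sigma$ and $\pi\delta e^{\alpha w_1+\beta w_2}f_T$ at $w_1=|w_3|^2/w_2$, where $\det\bW=0$. There $f_T=0$ by \eqref{eq:stiefel}, because $R_3=\det\bW/(2\pi)$.

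At such a point, $\{\zeta^+,\zeta^-\}=\{w_1a_{jk},-w_2b_{jk}\}$. By \eqref{eq:theta}, the two pairs $(X_\pm,Y_\pm)$ are
\[
\bigl(w_1(a_j-\alpha),\,w_2(b_j-\beta)\bigr)\quad\text{and}\quad\bigl(w_2(b_k-\beta),\,w_1(a_k-\alpha)\bigr).
\]
As $\cE$ is antisymmetric, the cyclic sum telescopes and $\Sigma=0$. This proves \eqref{eq:triple}.

\subsection{Proof of Theorem~\ref{th:elem}}\label{ap:elem}

\emph{Collinear profiles.} Assume \eqref{eq:col}. Let $x_1,\dots,x_m$ be the eigenvalues of $\diag(v)\bW$, completed by $m-n$ zeros. By \eqref{eq:stiefel} and the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ},
\[
F(\bW)=e^{-\sum_iu_iw_{ii}}\,\prod_{k=1}^{m-1}k!\;\frac{\det(e^{-x_iy_j})_{i,j=1}^m}{\Delta(x)\,\Delta(-y)} .
\]
Repeated values among the $x_i$ or the $y_j$ are handled by the usual confluent limit, which replaces rows or columns by their derivatives. On a ball where the multiplicities of the $x_i$ are constant, the result is rational in the algebraic functions $x_i$ and in exponentials. So $p$ is elementary.

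\emph{Non-collinear profiles.} We need the following lemma, which is proved in Appendix~\ref{ap:lem}. Its point is that the line $\C z_0$ may lie inside the singular set of a given elementary formula for $G$.

\begin{lemma}\label{lem:res}
Let $G$ be entire and elementary on $\C^d$, let $z_0\in\C^d$, and put $y(x)=G(xz_0)$. Suppose that $y'(x)=x^{-1}\sum_\nu e_\nu\,e^{-\xi_\nu x}$, a finite sum with constants $e_\nu$ and distinct real $\xi_\nu$. Then $e_\nu=0$ whenever $\xi_\nu\ne0$.
\end{lemma}

Suppose that the profile is not collinear but $p$ is elementary. Then $F$ is elementary. The matrix $(\psi_{ij}-\psi_{i1})$ has a nonzero $2\times2$ minor. After relabeling the rows, there is thus a triple $T$ for which the points $(a_j,b_j)=(\psi_{1j},\psi_{2j})$ are not collinear.

Let $\bW'$ be the upper left $2\times2$ block of $\bW$. By \eqref{eq:stiefel}, $F(\diag(\bW',\mathbf 0))$ is the function $F$ of the profile formed by the first two rows. This holds for $\bW'\succeq\mathbf 0$, and hence identically. Let $L_l(\partial')$ be the differential operator in the entries of $\bW'$ whose Laplace symbol is \eqref{eq:Laff}. Define
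\[
G(\bW)=\pi\delta\,e^{\alpha w_{11}+\beta w_{22}}\prod_{l\notin T}L_l(\partial')\Bigl[\frac{(\det\bW')^{m-2}}{\Gamma_2(m)}\,F(\bW)\Bigr].
\]
This function is entire. It is also elementary, since the fields in the definition of an elementary function are closed under differentiation.

Comparing Laplace transforms shows that $L_l(\partial')f_J=f_{J\setminus\{l\}}$ for $l\in J$ and $|J|\ge3$. Consequently,
\[
G(\diag(\bW',\mathbf 0))=\pi\delta\,e^{\alpha w_{11}+\beta w_{22}}f_T(\bW').
\]
Take $z_0=\diag(1,1,0,\dots,0)$. Formula \eqref{eq:diag} holds for every non-collinear triple. With $\xi_{jk}=a_j+b_k-\alpha-\beta$, it gives
\[
y(x)=\sum_{\rm cyc}\bigl[\Ein(x\xi_{kj})-\Ein(x\xi_{jk})\bigr],\qquad
y'(x)=\frac1x\sum_{\rm cyc}\bigl(e^{-x\xi_{jk}}-e^{-x\xi_{kj}}\bigr).
\]
Collect the terms with equal exponents. By Lemma~\ref{lem:res}, every nonzero exponent has coefficient zero. The coefficients add up to zero, so the zero exponent has coefficient zero as well. Thus $y$ is constant, and $y\equiv y(0)=0$. But $f_T(x\bI_2)>0$ for $x>0$ by \eqref{eq:stiefel}, which is a contradiction.

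\subsection{Proof of Lemma~\ref{lem:res}}\label{ap:lem}

We use the method of differentials of Ax \cite{Ax} and Rosenlicht \cite{Ros}. Step~1 is a descent to subfields in the spirit of \cite{RS}.

Each field $E\supset\C$ below carries the derivation $\partial_x$, or the commuting derivations $\partial_x$ and $\partial_\varepsilon$, and its field of constants is $\C$. For a differential subfield $k\supseteq\C$, each of these derivations $\partial$ acts on the K\"ahler differentials $\Omega_{E/k}$ by $\partial(g\,dh)=\partial g\,dh+g\,d(\partial h)$. A differential killed by all of them is called \emph{horizontal}. We need two facts.

\begin{itemize}
\item[(a)] Horizontal differentials that are linearly independent over $\C$ are linearly independent over $E$. (Take a shortest relation with one coefficient equal to $1$, and apply each $\partial$.)
\item[(b)] If $c_1,\dots,c_s\in\C$ are linearly independent over $\mathbb Q$ and $dv+\sum_jc_j\,du_j/u_j=0$ in $\Omega_{E/k}$, then $v$ and all the $u_j$ are algebraic over $k$ \cite[Prop.~4]{Ros}.
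\end{itemize}

Call $\omega=dv+\sum_jc_j\,du_j/u_j\in\Omega_{E/\C}$, with $c_j\in\C$, a \emph{Liouville form} if $\partial v+\sum_jc_j\,\partial u_j/u_j\in\C$ for each $\partial$. Liouville forms make up a $\C$-vector space. They are horizontal, because $\partial\omega=d(\partial v+\sum_jc_j\,\partial u_j/u_j)$. We may always take the $c_j$ linearly independent over $\mathbb Q$: pass to a basis of the group they generate, and replace the $u_j$ by monomials in them. Let $\Lambda(E)$ be the $E$-span of the Liouville forms.

\emph{Step 1: descent.} Consider the finite tower of fields that exhibits $G$ as elementary. Choose a point $z_1$ of its ball at which all the generators are holomorphic, and at which no denominator or argument of a logarithm in the description of the tower and of $G$ vanishes. Put $g(x,\varepsilon)=G(xz_0+\varepsilon z_1)$. Pulling back the tower shows that, near $(x,\varepsilon)=(0,1)$, the entire function $g$ lies in an elementary tower $E$ over $\C(x,\varepsilon)$.

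The forms $dx$ and $d\varepsilon$ are Liouville forms. So is $d\eta/\eta-du$ for a generator $\eta=e^u$, and so is $d\eta-du/u$ for a generator $\eta=\log u$. The differential of an algebraic generator lies in the span of the earlier ones. Hence $\Lambda(E)=\Omega_{E/\C}$.

Let $k_0$ be the field generated over $\C(x,\varepsilon)$ by $g$ and all its derivatives, and let $k$ be its algebraic closure in $E$. We claim that $dg\in\Lambda(k)$.

Choose a finite-dimensional $\C$-space $V$ of Liouville forms whose $E$-span contains $dg$. Let $V_0$ be the kernel of the map $V\to\Omega_{E/k}$. By (a), a basis of a complement of $V_0$ has $E$-independent images in $\Omega_{E/k}$. Since $dg$ has image zero, it lies in the $E$-span of $V_0$. By (b), every element of $V_0$ comes from a Liouville form of $k$. In characteristic zero the map $E\otimes_k\Omega_{k/\C}\to\Omega_{E/\C}$ is injective, so the claim follows.

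\emph{Step 2: setting $\varepsilon=0$.} Let $\mathcal M$ be an algebraic closure of the field of meromorphic functions of $x\in\C$. Let $\mathcal P=\bigcup_N\mathcal M((\varepsilon^{1/N}))$ be the field of formal Puiseux series over $\mathcal M$. The elements of $k_0$ are quotients of entire functions, so Taylor expansion at $\varepsilon=0$ embeds $k_0$ in $\mathcal P$. Since $\mathcal P$ is algebraically closed, the embedding extends to $k$. The extension respects $\partial_x$ and $\partial_\varepsilon$, because derivations extend uniquely to algebraic extensions. Thus $dg\in\Lambda(\mathcal P)$.

We claim that $dy\in\Lambda(\mathcal M)$, where $y=g(\cdot,0)$. If not, some $\mathcal M$-linear functional on $\Omega_{\mathcal M/\C}$ vanishes on $\Lambda(\mathcal M)$ but not at $dy$. Equivalently, some $\C$-linear derivation $\fd$ of $\mathcal M$ annihilates all Liouville forms of $\mathcal M$ and has $\fd y\ne0$. Extend $\fd$ to $\mathcal P$ coefficientwise.

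Take a Liouville form $dv+\sum_jc_j\,du_j/u_j$ of $\mathcal P$. Write $u_j=u_{j0}\,\varepsilon^{r_j}(1+\tilde u_j)$, with $u_{j0}\in\mathcal M$, $r_j\in\mathbb Q$, and $\tilde u_j$ of positive order. Put $\tilde v=v+\sum_jc_j\log(1+\tilde u_j)\in\mathcal P$.

The condition for $\partial_\varepsilon$ reads $\partial_\varepsilon\tilde v+\varepsilon^{-1}\sum_jc_jr_j=C$ for some $C\in\C$. A derivative in $\varepsilon$ has no $\varepsilon^{-1}$ term, so $\tilde v=v_0+C\varepsilon$ with $v_0\in\mathcal M$. The condition for $\partial_x$ then says that $dv_0+\sum_jc_j\,du_{j0}/u_{j0}$ is a Liouville form of $\mathcal M$. Hence
\[
\fd v+\sum_jc_j\frac{\fd u_j}{u_j}=\fd v_0+\sum_jc_j\frac{\fd u_{j0}}{u_{j0}}=0 .
\]
So $\fd$ annihilates $\Lambda(\mathcal P)$, and in particular $\fd g=0$. The coefficient of $\varepsilon^0$ gives $\fd y=0$. This contradiction proves the claim.

\emph{Step 3: Liouville's argument.} Let $k_1$ be generated over $\C(x)$ by the functions $e^{-\xi_\nu x}$, and let $\bar k_1$ be its algebraic closure in $\mathcal M$. Since $y'\in k_1$, the differential $dy$ is horizontal in $\Omega_{\mathcal M/\bar k_1}$. By Step~2 and (a), it is the image of a single Liouville form $dv+\sum_jc_j\,du_j/u_j$. By (b), the elements $v-y$ and $u_j$ lie in $\bar k_1$. Writing $v'+\sum_jc_ju_j'/u_j=C$ and $w=y-v+Cx$, we get
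\[
y'=w'-\sum_jc_j\frac{u_j'}{u_j},\qquad w,\,u_j\in\bar k_1 .
\]
After taking traces and norms, and rescaling the $c_j$, we may assume that $w,u_j\in k_1$.

Embed $k_1$ in the differential field of formal series $\sum_\xi r_\xi(x)e^{-\xi x}$, where $r_\xi\in\C(x)$ and only finitely many real exponents $\xi$ occur below any given bound. Each $u_j$ has the form $re^{-\xi x}(1+\tilde u)$, where $\tilde u$ has only positive exponents. Then
\[
u_j'/u_j=r'/r-\xi+(\log(1+\tilde u))'.
\]
Thus $y'$ is the derivative of such a series plus an element of $\C(x)$. For $\xi_\nu\ne0$, comparing the coefficients of $e^{-\xi_\nu x}$ gives
\[
e_\nu/x=r'-\xi_\nu r
\]
for some $r\in\C(x)$. At $x=0$, the right-hand side is either regular or has a pole of order at least two. Hence $e_\nu=0$.

\subsection{Proof of Corollary~\ref{cor:out}}\label{ap:out}

In eigenvalue coordinates,
\[
w_1=u\lambda_1+(1-u)\lambda_2,\qquad w_2=(1-u)\lambda_1+u\lambda_2,\qquad 0\le u\le1 .
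\]
The PDF does not depend on the phase of $w_3$. Integrating out that phase replaces $d\bW$ by $\pi(\lambda_1-\lambda_2)^2\,du\,d\lambda_1\,d\lambda_2$.

Put $\lambda_2=xs$. The outage event becomes $s\le\max(w_1,w_2)/\lambda_1$. This forces $s\le1$, and as $x\to0$ the upper limit tends to $\max(u,1-u)$. By the bound following \eqref{eq:stiefel}, the integrand of $x^{1-m}P_{\rm out}$ is dominated by a constant multiple of $s^{m-2}\lambda_1^me^{-\lambda_1\min\psi_{ij}}$. Dominated convergence and \eqref{eq:bessel} give
\[
\lim_{x\to0}\frac{P_{\rm out}}{x^{m-1}}=\frac{K}{(m-1)!\,(m-2)!}\int_0^1\frac{\max(u,1-u)^{m-1}}{m-1}\;
\E_t\frac{m!}{\bigl(\sum_jt_j\omega_j(u)\bigr)^{m+1}}\,du .
\]
Differentiating \eqref{eq:feyn} under a common shift of the $z_j$ shows that
\[
m\,\E_t\Bigl(\sum_jt_j\omega_j\Bigr)^{-m-1}=\frac{\sum_j1/\omega_j}{\prod_j\omega_j},
\]
which gives \eqref{eq:A}. The event $\lambda_2\le x$ is $s\le1$, and the same computation applies to it.

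\begin{thebibliography}{99}

\bibitem{AMM} N. Auguin, D. Morales-Jimenez, and M. R. McKay, ``Exact statistical characterization of $2\times2$ Gram matrices with arbitrary variance profile,'' arXiv:1705.05214, 2017.

\bibitem{BP} A. Borodin and S. P\'ech\'e, ``Airy kernel with two sets of parameters in directed percolation and random matrix theory,'' \emph{J. Stat. Phys.}, vol. 132, 2008.

\bibitem{Kumar} S. Kumar, ``Eigenvalue statistics for the sum of two complex Wishart matrices,'' \emph{EPL}, vol. 107, 60002, 2014.

\bibitem{CD} Y. Chikuse and A. W. Davis, ``Some properties of invariant polynomials with matrix arguments and their applications in econometrics,'' \emph{Ann. Inst. Statist. Math.}, vol. 38, 1986.

\bibitem{BGORS} G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs, ``Stein's method for the Wishart distribution,'' arXiv:2606.04859, 2026.

\bibitem{Wang} S. Wang, ``Unistochastic reduction of multi-matrix coherent-state kernels,'' arXiv:2609.24483, 2026.

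\bibitem{HLN} W. Hachem, P. Loubaton, and J. Najim, ``A CLT for information-theoretic statistics of Gram random matrices with a given variance profile,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.

\bibitem{BSM1} D. A. Basnayaka, P. J. Smith, and P. A. Martin, ``Ergodic sum capacity of macrodiversity MIMO systems in flat Rayleigh fading,'' arXiv:1207.6677, 2012.

\bibitem{BSM2} D. A. Basnayaka, P. J. Smith, and P. A. Martin, ``Performance analysis of dual-user macrodiversity MIMO systems with linear receivers in flat Rayleigh fading,'' arXiv:1208.4901, 2012.

\bibitem{Harris} F. E. Harris, ``Incomplete Bessel, generalized incomplete gamma, or leaky aquifer functions,'' \emph{J. Comput. Appl. Math.}, vol. 215, 2008.

\bibitem{Garding} L. G{\aa}rding, ``The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals,'' \emph{Ann. of Math.}, vol. 48, 1947.

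\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{Ruben} H. Ruben, ``Probability content of regions under spherical normal distributions, IV,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.

\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.

\bibitem{CY} K. C. Chung and T. H. Yao, ``On lattices admitting unique Lagrange interpolations,'' \emph{SIAM J. Numer. Anal.}, vol. 14, 1977.

\bibitem{HC} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \emph{Amer. J. Math.}, vol. 79, 1957.

\bibitem{IZ} C. Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.}, vol. 21, 1980.

\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, 1971.

\bibitem{Ros} M. Rosenlicht, ``On Liouville's theory of elementary functions,'' \emph{Pacific J. Math.}, vol. 65, no. 2, 1976.

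\bibitem{RS} M. Rosenlicht and M. Singer, ``On elementary, generalized elementary, and Liouvillian extension fields,'' in \emph{Contributions to Algebra}. Academic Press, 1977.

\end{thebibliography}

\end{document}
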